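# The Price of Safety in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe optimization seeks the minimum of a function under an unknown constraint that no query may violate. We determine how many queries this requires, up to logarithmic factors, for deterministic first-order methods on Lipschitz convex problems. In dimension $d$, at accuracy $\epsilon$, and from a starting point with slack $1/\kappa$, the complexity is
$$\tilde\Theta\Big(\min\{d,\kappa^2/\epsilon^2\}+\kappa\min\{d,\epsilon^{-2/3}\}\Big).$$
The first term is the complexity without the safety requirement. Safety therefore costs a factor of $\kappa$ at high accuracy, and only logarithmic factors once $d\ge\kappa\epsilon^{-2/3}$. The upper bound is attained by *Averaged Cutting Planes*, which queries a slowly moving average of cutting-plane centers. For $d=\tilde\Omega(\epsilon^{-2})$, the term $\kappa\epsilon^{-2/3}$ is necessary even for randomized methods that may violate the constraint with constant probability.

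## 1 Introduction

Many learning tasks require experiments on a running system, such as tuning a controller or a manufacturing process. The limits of safe operation are unknown in advance, and a single experiment outside them can cause damage. Safe optimization models this by requiring every query, as well as the output, to satisfy an unknown constraint (Sui et al., 2015; Usmanova et al., 2024).

Without this requirement, two families of methods settle the complexity of Lipschitz convex optimization (Nemirovski & Yudin, 1983). *Gradient methods* are optimal in very high dimension. *Cutting-plane methods* use $\tilde O(d)$ queries and are optimal otherwise. The second family is hard to reconcile with safety, because it jumps to new points without knowing whether they are feasible.

Existing safe first-order methods for general convex constraints belong to the first family, and their bounds are polynomial in $1/\epsilon$. Usmanova et al. (2024) call the gap between safe and unrestricted rates the *price of safety*, and remark that they know of no lower bound for the safe convex problem. Is there an inherent price, and how large is it?

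We answer this question for exact first-order feedback. Our algorithm, *Averaged Cutting Planes* (ACP), runs a cutting-plane method without having to visit its centers. It queries a twice-averaged sequence that moves slowly enough to remain feasible. Each query either advances this sequence or yields a cut that removes the current center.

Let $1/\kappa$ be the normalized slack of the starting point. We show that **(1)** safety adds $\tilde O(\kappa\min\{d,\epsilon^{-2/3}\})$ queries to the unrestricted rate; **(2)** no deterministic method can avoid this term; and **(3)** randomization does not remove it when $d=\tilde\Omega(\epsilon^{-2})$. Table 1 lists the resulting regimes.

**Table 1. Query complexity.** All entries are tight for deterministic methods, up to logarithmic factors.

| Dimension | Unrestricted | Safe | Ratio |
|---|---|---|---|
| $d\le\epsilon^{-2/3}$ | $d$ | $\kappa d$ | $\kappa$ |
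| $\epsilon^{-2/3}\le d\le\kappa\epsilon^{-2/3}$ | $d$ | $\kappa\epsilon^{-2/3}$ | $\kappa\epsilon^{-2/3}/d$ |
| $\kappa\epsilon^{-2/3}\le d\le\kappa^2/\epsilon^2$ | $d$ | $d$ | $1$ |
| $d\ge\kappa^2/\epsilon^2$ | $\kappa^2/\epsilon^2$ | $\kappa^2/\epsilon^2$ | $1$ |

### 1.1 Related Work

Safe optimization with unknown linear constraints was studied by Usmanova et al. (2019) and Fereydounian et al. (2020). For smooth convex problems with noisy feedback, Usmanova et al. (2024) use $\tilde O(\epsilon^{-6})$ queries. Usmanova & Levy (2025) reduce this to $\tilde O(\epsilon^{-4})$ for one constraint. Guo et al. (2023) and Sharifi et al. (2026) give further methods that maintain feasibility on smooth problems.

The closest model to ours is that of Hutchinson & Alizadeh (2025). They use exact values and subgradients of a non-smooth convex constraint, keep every query feasible, and obtain $O(\sqrt T)$ regret. This already gives the $\epsilon^{-2}$ dependence in the last row of Table 1. Our contribution concerns the other three rows.

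Our algorithm uses several known ideas. Querying at averaged iterates is due to Nesterov & Shikhman (2015) and Cutkosky (2019). The fact that such queries damp fluctuations of the iterates was exploited for delayed gradients by Aviv et al. (2021) and for gossip by Eisen et al. (2025). The alternative between progress and a cut (Lemma 4.1) is familiar from stabilized column generation (Wentges, 1997; Ben-Ameur & Neto, 2007). Gaussian-weighted centroids were used to control movement by Bubeck et al. (2020), and minimum-norm centers appear in level methods (Lan, 2015). The exponent $2/3$ arises from the same balance as in ball-oracle acceleration (Carmon et al., 2020).

Our hard instances contain the chain function of Nemirovski (1994), and the randomized bound uses the standard random-rotation argument (e.g., Woodworth & Srebro, 2016). The new step is to show that safety makes each link of the chain cost $\Omega(\kappa)$ queries.

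## 2 Problem Setup and Background

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. We consider the problem
$$f^*:=\min\{f(x):x\in\mathbb B,\ g(x)\le0\}$$
under the following assumptions.

**Assumption 2.1 (Convexity).** The functions $f,g:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz.

**Assumption 2.2 (Safe start).** We have $g(0)\le-\beta$ for a known $\beta=1/\kappa$.

Other scales reduce to this one. If the ball has radius $R$, and the constraint is $L$-Lipschitz with slack $\beta_0$ at the center, then $\kappa=LR/\beta_0$. Several constraints are handled by taking their maximum. Throughout, $d\ge3$, $\kappa\ge16$ and $\epsilon\le10^{-4}$.

**Safe algorithms.** An *instance* consists of $f,g$ and subgradient selections $f',g'$. A query at $x\in\mathbb B$ returns $f(x),f'(x),g(x),g'(x)$. An *$\epsilon$-solution* is a feasible point $x$ with $f(x)\le f^*+\epsilon$. An algorithm is *safe* if, on every instance, all its queries satisfy $g(x)\le0$.

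### 2.1 Query Complexity

Let $T_{\rm free}$ be the least worst-case number of queries with which a deterministic algorithm finds an $\epsilon$-solution. Let $T_{\rm safe}$ be the same quantity for safe deterministic algorithms. Computation between queries is not counted. We will show that $T_{\rm safe}$ is governed by
$$Q:=\min\{d,\kappa^2/\epsilon^2\}+\kappa\min\{d,\epsilon^{-2/3}\}.$$

## 3 The Bottleneck of Cutting-Plane Methods

This section is informal. A cutting-plane method maintains a convex set $P$ that contains the good points. It queries a center $w$ of $P$ and uses the answer to cut $w$ away. After $\tilde O(d)$ cuts it is done.

A safe method must first establish that $w$ is feasible. A query at $y$ certifies the ball of radius $-g(y)$ around $y$, so one option is to walk from the origin toward $w$. If $w$ is feasible, the point $(1-\rho)w$ has slack at least $\rho\beta$. Hence $O(\kappa)$ steps halve the remaining distance. We call such a walk a *climb*. Climbing to every center costs $\tilde O(\kappa d)$ queries.

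The other option is to walk directly from one center to the next. Near an $\epsilon$-solution, however, the slack can be as small as $\epsilon/\kappa$, and each unit of distance then costs $\kappa/\epsilon$ queries.

Both options pay for the movement of the centers. In the next section we obtain the cuts while following only a small fraction of that movement.

## 4 ACP: Averaged Cutting Planes

Section 4.1 shows how to cut a center from a distance, and Section 4.2 states the algorithm and its guarantee. Sections 4.3 and 4.4 outline the analysis.

### 4.1 Averaged Query Points

Let $x$ be the current solution and $w$ the current center. We form the target $p=(1-\theta)x+\theta w$, and move the query a fraction $\alpha$ of the way from the last accepted point $y$ toward $p$.

**Lemma 4.1 (Progress or cut).** Let $\psi$ be convex, let $\alpha,\theta\in(0,1]$, and let $q=(1-\alpha)y+\alpha((1-\theta)x+\theta w)$. Let $\ell(u)=\psi(q)+\langle\psi'(q),u-q\rangle$ be the linearization of $\psi$ at $q$. If $\ell(w)\le0$, then
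$$\psi(q)\le(1-\alpha)\psi(y)+\alpha(1-\theta)\psi(x).$$

*Proof.* We have $\psi(q)=\ell(q)=(1-\alpha)\ell(y)+\alpha(1-\theta)\ell(x)+\alpha\theta\ell(w)$ and $\ell\le\psi$. ∎

If instead $\ell(w)>0$, then $\ell$ separates $w$ from $\{\psi\le0\}$, however small $\alpha$ and $\theta$ are.

### 4.2 Extension to the Safe Setup

Set $\eta=\epsilon/8$, $s=\beta\eta$ and $\alpha=\beta/2$. Set $\theta=1$ if $d\le\epsilon^{-2/3}$, and $\theta=\eta^{2/3}$ otherwise. Let
$$n=\Big\lceil2\kappa\ln\frac3{\theta\eta}\Big\rceil,\qquad K=\Big\lceil\frac1\theta\ln\frac1\eta\Big\rceil.$$
Algorithm 1 tests whether an objective level $\zeta$ is approximately attainable. It works with $F=f-\zeta$ and $G=g+s$, and uses the center rule $c(\cdot)$ of Lemma 4.3.

> **Algorithm 1: Level test at $\zeta$**
>
> 1. Set $P\leftarrow\mathbb B$ and $x\leftarrow0$.
> 2. *Start a climb.* Set $y\leftarrow0$, $\bar w\leftarrow c(P)$ and $k\leftarrow0$.
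> 3. Set $w\leftarrow c(P)$. If $\theta\|w-\bar w\|>\eta$, *abandon* the climb and go to line 2.
> 4. Set $p\leftarrow(1-\theta)x+\theta w$ and $q\leftarrow(1-\alpha)y+\alpha p$. Query $q$, and let $\ell_F,\ell_G$ be the linearizations of $F,G$ at $q$.
> 5. If $\ell(w)>0$ for some $\ell\in\{\ell_F,\ell_G\}$, *cut*: set $P\leftarrow P\cap\{\ell\le-s\}$. Then return **fail** if $P$ contains no ball of radius $s$, and go to line 3 if it contains one.
> 6. Otherwise *accept*: set $y\leftarrow q$ and $k\leftarrow k+1$. If $k<n$, go to line 3.
> 7. *Complete* the climb: set $x\leftarrow y$. Return $x$ if $K$ climbs have been completed, and go to line 2 otherwise.

ACP queries the origin and then bisects the interval $[f(0)-1,f(0)]$ a total of $\lceil\log_2(1/\eta)\rceil$ times. Each time it tests the midpoint, keeping the upper half on failure and the lower half otherwise. It outputs the last point returned by a test, or the origin if all tests fail.

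The full proof of the following guarantee is in Appendix A.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, ACP is safe and finds an $\epsilon$-solution with $O(Q\log^3(\kappa/\epsilon))$ queries.

For example, if $\kappa=1/\epsilon=d^{3/5}$, then ACP uses $\tilde O(d)$ queries. Climbing to every center gives $\tilde O(d^{8/5})$, and the dimension-free rate is $d^{12/5}$.

### 4.3 Proof Sketch

After $k$ accepted steps of a climb, the origin has weight $\rho=(1-\alpha)^k$ in $y$. By Lemma 4.1, the slack at $y$ is then at least $\beta(\rho/2+\eta)$. Line 3 keeps the target within distance $\rho+2\eta$ of $y$. A step with $\alpha=\beta/2$ is therefore safe.

Each cut costs one query, and each climb has $\tilde O(\kappa)$ accepted queries. A completed climb contracts $F(x)$ by a factor of about $1-\theta$, so $\tilde O(1/\theta)$ completed climbs suffice. A climb is abandoned only when the center drifts by $\eta/\theta$. The squared drifts sum to $\tilde O(1)$, so this happens $\tilde O(\theta^2/\epsilon^2)$ times. The total is
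$$\tilde O\Big(d+\frac\kappa\theta+\frac{\kappa\theta^2}{\epsilon^2}\Big),$$
and $\theta\approx\epsilon^{2/3}$ balances the last two terms. The set $P$ is shared by all climbs of a test, so each test pays the term $d$ only once.

### 4.4 Bounding the Drift

The sketch requires a center rule that allows few cuts and has small total squared drift. Write $\Lambda=\ln(2/s)$ and $M=\min\{3d\Lambda,s^{-2}\}$.

**Lemma 4.3 (Stable centers).** There is a rule assigning a point $c(P)\in P$ to each convex body $P\subseteq\mathbb B$ with the following property. Let $P_0=\mathbb B$ and $P_{i+1}=P_i\cap\{\ell_i\le-s\}$, where each $\ell_i$ is affine, $1$-Lipschitz, and positive at $c(P_i)$. If $P_t$ contains a ball of radius $s$, then $t\le M$, and
$$\sum_k\|c(P_{j_k})-c(P_{i_k})\|^2\le2\Lambda\qquad\text{for all }i_1<j_1\le i_2<j_2\le\dots\le t.$$

*Proof Sketch.* In moderate dimension we take the centroid of a Gaussian restricted to $P$. Each cut removes a constant fraction of the mass, and the squared movement of the centroid is controlled by the loss of log-mass. In high dimension we take the point of $P$ nearest the origin. Appendix A.1 gives the proof. ∎

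## 5 Lower Bounds

We now show that both terms of $Q$ are necessary. The hard instances have a known linear objective and one piecewise linear constraint. The proofs are in Appendix B.

**Theorem 5.1.** We have $T_{\rm safe}=\Omega(\kappa\min\{d,\epsilon^{-2/3}\})$. If $\epsilon\le10^{-4}d^{-2}$, then $T_{\rm safe}=\Omega(\kappa d\log(1/\epsilon))$.

*Proof Sketch.* The constraint hides a chain of pieces near the boundary. To reveal the next piece, an algorithm must certify points that lie near the boundary and far along the current piece's direction. We enclose all certified points in an ellipsoidal cone whose log-determinant grows by $O(1/\kappa)$ per query. An adversary can then always place the next piece along a narrow direction of the cone. Widening that direction takes $\Omega(\kappa)$ queries. ∎

**Corollary 5.2.** We have $\Omega(Q)\le T_{\rm safe}\le O(Q\log^3(\kappa/\epsilon))$, whereas $T_{\rm free}=\tilde\Theta(\min\{d,\kappa^2/\epsilon^2\})$.

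An algorithm that accepts some risk need not stay within the certified region. In sufficiently high dimension, it still pays the same additional term.

**Theorem 5.3.** Suppose that a randomized algorithm makes at most $T$ queries. Suppose also that on every instance, with probability at least $3/4$, it queries only feasible points and outputs an $\epsilon$-solution. Then $T\ge\lfloor\kappa N/16\rfloor$, where
$$N=\Big\lfloor\min\Big\{(10^4\epsilon)^{-2/3},\ \Big(\frac d{4\cdot10^4\ln(\kappa d)}\Big)^{1/3}\Big\}\Big\rfloor.$$
In particular, $T=\Omega(\kappa\epsilon^{-2/3})$ when $d\ge\epsilon^{-2}\ln(\kappa d)$.

Theorem 5.3 also applies to value-only feedback and to feedback with added noise, since both can be simulated from the exact oracle.

## 6 Conclusion and Future Work

We determined the deterministic query complexity of safe Lipschitz convex optimization up to a factor of $\log^3(\kappa/\epsilon)$. Safety adds $\tilde\Theta(\kappa\min\{d,\epsilon^{-2/3}\})$ queries, and a cutting-plane method with averaged query points attains this bound.

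Several questions remain open. Our randomized lower bound matches the additional term only for $d=\tilde\Omega(\epsilon^{-2})$, so randomization may help in lower dimension. The hard constraints are non-smooth, and smoothness may lower the price. Finally, our upper bound assumes exact feedback and does not address running time.

## A Proof of Theorem 4.2

Fix a level $\zeta\in[f(0)-1,f(0)]$. Then $0\le F(0)\le1$ and $|F|\le2$ on $\mathbb B$. All points formed by Algorithm 1 are convex combinations of the origin and centers, so they lie in $\mathbb B$.

**Lemma A.1.** Suppose that a climb starts with $G(x)\le0$, and let $\bar p=(1-\theta)x+\theta\bar w$. After $k$ accepted steps, with $\rho=(1-\alpha)^k$,
$$G(y)\le-\rho\beta/2,\qquad F(y)-(1-\theta)F(x)\le3\rho,\qquad\|y-\bar p\|\le\rho+\eta.\tag{1}$$
Moreover, every query of the climb is feasible.

*Proof.* For $k=0$ we have $y=0$, and (1) follows from $G(0)\le-\beta+\beta\eta$, the bounds on $F$, and $\|\bar p\|\le1$. A cut does not change $y$.

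At an accepted step, Lemma 4.1 applies to both $G$ and $F$. Since $G(x)\le0$, it gives
$$G(q)\le(1-\alpha)G(y),\qquad F(q)-(1-\theta)F(x)\le(1-\alpha)\big(F(y)-(1-\theta)F(x)\big).$$
Line 3 ensures $\|p-\bar p\|\le\eta$, so
$$\|q-\bar p\|\le(1-\alpha)(\rho+\eta)+\alpha\eta=(1-\alpha)\rho+\eta.$$
This proves (1) by induction.

Every query, accepted or not, satisfies
$$\|q-y\|=\alpha\|p-y\|\le\tfrac\beta2(\rho+2\eta)=\tfrac{\rho\beta}2+s\le-g(y).$$
As $g$ is $1$-Lipschitz, $g(q)\le0$. ∎

**Lemma A.2.** Algorithm 1 is safe. If it returns $x$, then $x$ is feasible and $f(x)\le\zeta+2\eta$. If it fails, then $f^*>\zeta-5\eta$.

*Proof.* The condition $G(x)\le0$ holds initially, and line 7 preserves it by (1). Thus Lemma A.1 applies to every climb. This gives safety and the feasibility of $x$.

By the choice of $n$, we have $3(1-\alpha)^n\le\theta\eta$. A completed climb therefore yields $F(x_{\rm new})\le(1-\theta)F(x)+\theta\eta$. After $K$ such climbs, $F(x)\le(1-\theta)^K+\eta\le2\eta$.

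Now suppose $f^*\le\zeta-5\eta$. Let $x^*$ be an optimal point and let $x^\circ=(1-3\eta)x^*$. Convexity gives $g(x^\circ)\le-3s$, and the Lipschitz property gives $f(x^\circ)\le\zeta-2\eta$. Since $s\le\eta$, the ball of radius $s$ around $x^\circ$ lies in $\mathbb B$, and both $F$ and $G$ are at most $-s$ on it. Every cut uses a minorant of $F$ or $G$. The ball therefore stays in $P$, and the test does not fail. ∎

*Proof of Theorem 4.2.* Safety follows from Lemma A.2.

**Accuracy.** Let $[\zeta_-,\zeta_+]$ be the current bisection interval. Let $\hat x$ be the last returned point, initially the origin. The inequalities $f^*\ge\zeta_--5\eta$ and $f(\hat x)\le\zeta_++2\eta$ hold initially, and Lemma A.2 preserves them. At the end $\zeta_+-\zeta_-\le\eta$, so $f(\hat x)\le f^*+8\eta=f^*+\epsilon$.

**Number of queries.** By Lemma 4.3, a test makes at most $M+1$ cuts. Each abandoned climb contains a cut that does not end the test, and moves the center by more than $\eta/\theta$. Different climbs use disjoint ranges of cuts. By Lemma 4.3 again, at most $\min\{M,2\Lambda\theta^2/\eta^2\}$ climbs are abandoned.

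There are at most $K$ other climbs, and each climb accepts at most $n$ queries. A test thus makes at most
$$M+1+n\big(K+\min\{M,2\Lambda\theta^2/\eta^2\}\big)$$
queries. The expression in parentheses is $O(\Lambda d)$ for $\theta=1$ and $O(\Lambda\epsilon^{-2/3})$ for $\theta=\eta^{2/3}$. Also $n=O(\kappa\Lambda)$ and $M=O(\Lambda\min\{d,\kappa^2/\epsilon^2\})$. Each test therefore uses $O(Q\Lambda^2)$ queries. There are $O(\Lambda)$ tests, and $\Lambda=\ln(16\kappa/\epsilon)$. ∎

### A.1 Proof of Lemma 4.3

Write $c_i=c(P_i)$.

**Case $s^{-2}\le3d\Lambda$.** Let $c(P)$ be the point of $P$ with minimum norm. For $i<j$ we have $c_j\in P_i$, so $\langle c_i,c_j-c_i\rangle\ge0$ and
$$\|c_j-c_i\|^2\le\|c_j\|^2-\|c_i\|^2.$$
The sum in the lemma is therefore at most $1\le2\Lambda$. Moreover, $\ell_i(c_i)>0$ and $\ell_i(c_{i+1})\le-s$, so $\|c_{i+1}-c_i\|\ge s$. Hence $ts^2\le1$.

**Case $s^{-2}>3d\Lambda$.** Let $\mu$ be the measure with density $e^{-d\|u\|^2/2}$, and let $c(P)$ be the mean of $\mu$ conditioned on $P$. Define $H_i=\ln(\mu(P_0)/\mu(P_i))$, which is nondecreasing in $i$.

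We have $\mu(P_0)\le{\rm vol}(\mathbb B)$ and $\mu(P_t)\ge e^{-d/2}s^d\,{\rm vol}(\mathbb B)$, so $H_t\le d\Lambda$. Each cut discards a halfspace containing $c_i$. By Fact C.1, $H_{i+1}-H_i\ge-\ln(1-1/e)>1/3$. Hence $t\le3d\Lambda$.

Let $\mathbb E_i$ denote expectation under $\mu$ conditioned on $P_i$. The function $\lambda\mapsto\ln\mathbb E_ie^{\langle\lambda,u-c_i\rangle}$ and its gradient vanish at $0$. Its Hessian is the covariance of an exponentially tilted measure, which is at most $I/d$ by Fact C.2. For $j>i$, restricting to $P_j$ and applying Jensen's inequality gives
$$e^{\|\lambda\|^2/(2d)}\ge\mathbb E_ie^{\langle\lambda,u-c_i\rangle}\ge e^{-(H_j-H_i)}e^{\langle\lambda,c_j-c_i\rangle}.$$
Taking $\lambda=d(c_j-c_i)$ yields $\|c_j-c_i\|^2\le2(H_j-H_i)/d$. The sum in the lemma is thus at most $2H_t/d\le2\Lambda$. ∎

## B Lower Bound Analysis

### B.1 The Hard Family

For $x\in\mathbb R^d$, let $u\in\mathbb R^{d-1}$ denote its first $d-1$ coordinates. Let its *depth* $h$ be $1/2$ minus its last coordinate. We identify $x$ with $(u,h)$. This identification is an isometry, and the starting point is $(0,1/2)$. The objective is always $f(x)=h$.

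Fix an integer $1\le N\le d/2$ and a number $W\ge1$ with
$$160\,N^{3/2}W\epsilon\le1.\tag{2}$$
Set $a=1/(16NW)$, $b=1/(2\sqrt N)$ and $b_j=b(1-j/(2N))$. For orthonormal $v_1,\dots,v_N\in\mathbb R^{d-1}$, define
$$g_0=-2\beta h,\qquad g_j=2\beta\big(-2h+a\langle v_j,u\rangle+ab_j\big),\qquad g^{(j)}=\max_{0\le i\le j}g_i.$$
The oracle returns the gradient of the maximizing piece with the smallest index. Each piece is $6\beta$-Lipschitz and is at most $-\beta$ at the starting point. Hence every $g^{(j)}$ defines an instance. Finally, let
$$r_j(x)=\frac{\langle v_j,u\rangle}{\max\{h,0\}+ab}.$$

**Lemma B.1.**

(i) If $1\le j<k$, $r_j(x)\ge-W$ and $r_k(x)\le W$, then $g_k(x)<\max\{g_0(x),g_j(x)\}$.

(ii) Every $\epsilon$-solution $x$ for $g^{(N)}$ has $r_j(x)<-W$ for all $j$.

*Proof.* (i) If $h\le2ab$, then
$$\langle v_k-v_j,u\rangle\le6Wab=\frac{3b}{8N}<b_j-b_k,$$
so $g_k(x)<g_j(x)$. If $h>2ab$, then $aW\le1/16$ gives
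$$\frac{g_k(x)-g_0(x)}{2\beta}\le-h+\frac{h+ab}{16}+ab<0.$$

(ii) The point with $u=-b\sum_jv_j$ and $h=0$ is at distance $1/\sqrt2$ from the starting point and is feasible. All feasible points have $h\ge0$, so $f^*=0$. If $x$ is feasible and $r_j(x)\ge-W$, then
$$2h\ge a\langle v_j,u\rangle+ab_j\ge-\frac{h+ab}{16}+\frac{ab}2.$$
Thus $h\ge7ab/33>ab/5$, and $ab/5=1/(160N^{3/2}W)\ge\epsilon$ by (2). ∎

### B.2 Proof of Theorem 5.1

For a symmetric matrix $A\succeq I$ on $\mathbb R^{d-1}$, write $\|v\|_A=\sqrt{v^\top Av}$. Define the closed convex cone
$$C(A)=\{(u,h):\|u\|_{A^{-1}}\le h\}=\{(u,h):\langle v,u\rangle\le h\|v\|_A\text{ for all }v\}.$$
For $x=(u,h)$ with $h\ge0$, let $D(x)$ be the closed ball of radius $2\beta h$ around $x$.

**Lemma B.2.** If $x\in C(A)$, there is a matrix $A'$ such that
$$D(x)\subseteq C(A'),\qquad A\preceq A'\preceq e^{32\beta}A,\qquad\det A'\le e^{32\beta}\det A.$$

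*Proof.* If $h=0$, take $A'=A$. Otherwise let $\xi=u/h$ and $A'=A+32\beta\xi\xi^\top$. The matrix and determinant bounds follow from $\xi^\top A^{-1}\xi\le1$.

Take $v$ with $\|v\|_A=1$. Then $\|v\|\le1$ and $\tau:=|\langle v,\xi\rangle|\le1$. Every $(u',h')\in D(x)$ has $h'\ge(1-2\beta)h>0$. Since $\beta\le1/16$,
$$\frac{\langle v,u'\rangle}{h'}\le\frac{\tau+2\beta}{1-2\beta}\le\tau+5\beta.$$
It remains to check that $(\tau+5\beta)^2\le\|v\|_{A'}^2=1+32\beta\tau^2$. This is clear if $\tau+5\beta\le1$. Otherwise $\tau\ge11/16$, and
$$(\tau+5\beta)^2\le1+12\beta\le1+32\beta\tau^2.\qquad∎$$

**Lemma B.3.** Let $m\ge1$ be an integer such that (2) holds with $W=e^{32\beta m}$. Then $T_{\rm safe}\ge Nm$.

*Proof.* Suppose that a safe deterministic algorithm always finds an $\epsilon$-solution with fewer than $Nm$ queries. Treat its output as a further query, repeated if necessary so that there are exactly $Nm$ queries $x_1,\dots,x_{Nm}$. On every instance, all of these points are feasible. Divide them into $N$ phases of length $m$.

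**The adversary.** Let $x_0$ be the starting point and let $A_0=I$. Then $D(x_0)\subseteq C(A_0)$, because $\beta\le1/2-\beta$. We will show by induction that $x_t\in C(A_{t-1})$. Given this, Lemma B.2 applied to $x_t$ and $A_{t-1}$ defines $A_t$. Thus $C(A_t)$ contains $D(x_0),\dots,D(x_t)$.

At the start of phase $j$, the matrix $A_{(j-1)m}\succeq I$ has determinant at most $W^{j-1}$. At most $j-1$ of its eigenvalues exceed $W$. Since $2(j-1)<d-1$, we can choose a unit vector $v_j$ orthogonal to the corresponding eigenvectors and to $v_1,\dots,v_{j-1}$. During phase $j$ we answer according to $g^{(j)}$.

**Consistency.** By construction, $v_j^\top A_{(j-1)m}v_j\le W$. Lemma B.2 then gives $v_j^\top A_tv_j\le W^2$ for all $t\le jm$. Every query $x_t\in C(A_{t-1})$ in phases $1,\dots,j$ therefore satisfies
$$|r_j(x_t)|\le W.\tag{3}$$
By (3) and Lemma B.1(i), a piece added in a later phase is strictly inactive at all earlier queries. So at any time in phase $j$, all answers given so far agree with the instance $g^{(j)}$.

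**Safety confines the queries.** Suppose that $x_t$ is in phase $j$ and $x_t\notin C(A_{t-1})$. Strict separation gives an affine function $\ell$ with unit gradient that is positive at $x_t$ and negative on $C(A_{t-1})$. For $0\le i<t$, the cone contains $D(x_i)$, so
$$\ell(x_i)<-2\beta h_i=g_0(x_i)\le g^{(j)}(x_i).$$
In particular, $\ell(x_0)<-\beta$. Hence $\max\{g^{(j)},\ell\}$ defines an instance that gives the same first $t-1$ answers. On this instance the algorithm queries the infeasible point $x_t$, which is a contradiction. This completes the induction.

All answers agree with $g^{(N)}$, and the output satisfies $r_N\ge-W$ by (3). By Lemma B.1(ii), it is not an $\epsilon$-solution. ∎

To prove Theorem 5.1, take
$$N=\big\lfloor\min\{d/2,(10^4\epsilon)^{-2/3}\}\big\rfloor\ge1,\qquad m=\Big\lfloor\frac\kappa{32}\ln\frac1{160N^{3/2}\epsilon}\Big\rfloor.$$
Then (2) holds. The logarithm is at least $4$, so $m\ge\lfloor\kappa/8\rfloor$, which gives the first claim. If $\epsilon\le10^{-4}d^{-2}$, then $N=\lfloor d/2\rfloor$ and $N^{3/2}\le(10^4\epsilon)^{-3/4}$. The logarithm is then at least $\frac14\ln(1/\epsilon)$, which gives the second claim. ∎

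### B.3 Proof of Corollary 5.2

Given Theorems 4.2 and 5.1 and the inequality $T_{\rm safe}\ge T_{\rm free}$, it remains to bound $T_{\rm free}$. Both bounds are classical, and we include the arguments for our normalization.

**Upper bound.** Run each level test by querying $w=c(P)$ directly. If $F(w)\le0$ and $G(w)\le0$, return $w$. Otherwise cut as in line 5. By Lemma 4.3, a test takes at most $M+1$ queries. The analysis of failure and of the bisection is unchanged.

**Lower bound.** Let $J=\lfloor\min\{(d-1)/2,(\kappa/(32\epsilon))^2\}\rfloor$. For orthonormal $v_1,\dots,v_J$, consider
$$g=-4\beta h+8\beta\epsilon+\tfrac12\max_{j\le J}\langle v_j,u\rangle.$$
This defines an instance. The point with $u=-16\beta\epsilon\sum_jv_j$ and $h=0$ lies in $\mathbb B$ and is feasible, so $f^*\le0$.

Count the output as a query. On receiving query $t\le J$, choose $v_t$ orthogonal to $u_1,\dots,u_t$ and to $v_1,\dots,v_{t-1}$. Answer using the first $t$ pieces, breaking ties by smallest index. Later pieces tie with piece $t$ at this query, so the answers are consistent. Each of the first $J$ queries is either infeasible or has $h\ge2\epsilon$. Hence $T_{\rm free}\ge J$. ∎

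### B.4 Proof of Theorem 5.3

Assume $N\ge1$ and take $W=3$. Then (2) holds and $ab=1/(96N^{3/2})$. Count the output as the last of $S=T+1$ queries, and suppose for contradiction that $S\le\kappa N/16$. Draw $v_1,\dots,v_N$ as a uniformly random orthonormal system, independently of the algorithm's coins.

**The pieces are revealed in order.** Consider an auxiliary run with a counter $J_1=1$. On query $x_t$, set $J_{t+1}=J_t+1$ if $J_t\le N$ and $r_{J_t}(x_t)<-3$. Otherwise set $J_{t+1}=J_t$. Answer according to $g^{(\min\{J_{t+1},N\})}$. Let $\mathcal E$ be the event that
$$|r_k(x_t)|\le1\qquad\text{for all }t\le S\text{ and }J_t<k\le N.$$

Fix the coins. The event $\{J_t=j\}$, and the point $x_t$ on this event, depend only on $v_1,\dots,v_j$. Given these vectors, each $v_k$ with $k>j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Since $\|u_t\|\le1$, Fact C.3 and a union bound give
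$$\Pr(\mathcal E^c)\le2SN\exp\Big(-\frac d{36864N^3}\Big)\le\frac{2SN}{\kappa d}\le\frac{N^2}{8d}\le\frac18.$$

On $\mathcal E$, whenever $J_{t+1}\le N$ we have $r_{J_{t+1}}(x_t)\ge-3$. This follows from the update rule if the counter stayed fixed, and from $\mathcal E$ if it increased. By Lemma B.1(i), the auxiliary run then coincides with the run on $g^{(N)}$.

Let $\mathcal G$ be the event that $\mathcal E$ holds and that the run on $g^{(N)}$ queries only feasible points and outputs an $\epsilon$-solution. Then $\Pr(\mathcal G)\ge5/8$.

**Adding a hidden wall.** Draw $j\in\{1,\dots,N\}$ and $\omega\in[2,3]$ uniformly and independently of everything else. Let
$$\ell(x)=\tfrac14\big(-\langle v_j,u\rangle-\omega(h+ab)\big).$$
This function is $1$-Lipschitz and is at most $-1/4$ at the starting point. So $\tilde g=\max\{g^{(N)},\ell\}$ defines an instance.

For $h\ge0$ we have $\ell(x)=(h+ab)(-r_j(x)-\omega)/4$. This has two consequences:

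- If $-r_j(x)<\omega-8\beta$, then $\ell(x)<g_0(x)$, and the wall does not affect the answer at $x$.
- If $-r_j(x)>\omega$, then $x$ is infeasible for $\tilde g$.

Fix an outcome in $\mathcal G$ and consider its run on $g^{(N)}$, in which all queries have $h\ge0$. Say that query $t$ *exposes* $(j,\omega)$ if $-r_j(x_t)\in[\omega-8\beta,\omega]$ and no earlier query has $r_j<-3$. The first condition gives $|r_j(x_t)|>1$, so $j\le J_t$ by $\mathcal E$. The second rules out $j<J_t$. Thus $j=J_t$, and each query exposes the random pair with probability at most $8\beta/N$. With probability at least $1-8\beta S/N\ge1/2$, no query exposes it.

Suppose that no query exposes the pair. By Lemma B.1(ii), there is a first query $x_t$ with $-r_j(x_t)>\omega$. All earlier queries have $-r_j\le\omega\le3$. None of them exposes the pair, so they all have $-r_j<\omega-8\beta$. With the same coins, the run on $\tilde g$ therefore also reaches $x_t$, which is infeasible for $\tilde g$.

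The algorithm thus fails on the random instance $\tilde g$ with probability at least $\frac58\cdot\frac12>\frac14$. It must then fail with probability greater than $1/4$ on some fixed instance, which is a contradiction. Hence $T+1>\kappa N/16$.

Finally, if $d\ge\epsilon^{-2}\ln(\kappa d)$, the minimum defining $N$ is attained by its first term. ∎

## C Technical Facts

The proofs use three published results.

**Fact C.1** (Lovász & Vempala, 2007). Under a log-concave probability density on $\mathbb R^d$, every closed halfspace containing the mean has probability at least $1/e$.

**Fact C.2** (Brascamp & Lieb, 1976). Let $P$ be a convex body, $\gamma>0$ and $\lambda\in\mathbb R^d$. The probability density on $P$ proportional to $e^{-\gamma\|u\|^2/2+\langle\lambda,u\rangle}$ has covariance at most $I/\gamma$.

**Fact C.3** (Ball, 1997). If $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $\|u\|\le1$, then $\Pr(|\langle v,u\rangle|>\delta)\le2e^{-k\delta^2/2}$ for every $\delta>0$.
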